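# SMOOTH SELECTIONS OUTSIDE CODIMENSION $m$ FOR GENERICALLY PERTURBED MONOTONE VECTOR EQUILIBRIUM PROBLEMS WITH SMOOTH OR DEFINABLE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone vector equilibrium problems on compact convex subsets of $\mathbb R^n$, with $m$ criteria convex in the last variable and with $k$ parameters. The data are either $C^\infty$, with nondegenerate moving inequality or semidefinite constraints, or they consist of a $C^\infty$ term and a fixed nonsmooth definable term on a fixed definable set. We prove that, after almost every linear perturbation, the solution mapping has a smooth selection outside a closed set of Hausdorff dimension at most $k-m$. This bound is attained, and for $k<m$ the selection is global. Smooth means $C^\infty$ in the first case and $C^r$, for any prescribed finite $r$, in the second. At almost every parameter, each solution lies on such a selection, and the whole solution set is locally a smooth image of a fixed compact set.

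*Key words and phrases:* Vector equilibrium problem, Differentiability, Smooth selection, Generic perturbation.

## 1. Introduction

Let $\Gamma\subset\mathbb R^k$ be a nonempty open set, and let $A(p)\subset\mathbb R^n$ be nonempty, compact and convex for each $p\in\Gamma$. Let $f=(f_1,\dots,f_m)$ be a function of $p\in\Gamma$ and $x,y\in A(p)$. For an $m\times n$ matrix $P$ with rows $P_1,\dots,P_m$, the linearly perturbed parametric vector equilibrium problem is

$$\text{(PVEP)}\qquad\begin{array}{l}\text{find }x\in A(p)\text{ such that}\\ f(p,x,y)+P(y-x)\notin-\operatorname{int}\mathbb R^m_+\ \text{ for all }y\in A(p).\end{array}$$

Its solution set is denoted by $\Omega_P(p)$. The matrix $P$ does not depend on $p$. A *selection* of $\Omega_P$ is a map with $x(p)\in\Omega_P(p)$ on its domain. The symbol $\dim$ stands for Hausdorff dimension, and a set of negative dimension is empty.

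The choice $f=F(p,x)(y-x)$ gives vector variational inequalities, as in [12]. The choice $f=\varphi(p,y)-\varphi(p,x)$ gives multiobjective optimization.

Kimura and Yao [11] studied continuity of the solution mapping under a strict quasiconvexity assumption, and Gong [8] did so under strict monotonicity. The introduction of [11] also announces a study of differentiability, but that paper contains no result on it. We take up this question.

The classical differentiability results are local. For scalar programs, Fiacco [7] obtained a smooth branch of solutions under linear independence, strict complementarity and a second order condition. Conditions of this kind hold after almost every perturbation [14, 4], but they fail at some parameters even in generic one-parameter families [10]. There the solution has a kink or a jump. Sufficient conditions for continuous selections in scalar games appear in [1]. For linear and piecewise linear multiobjective programs, Thuan and Luc [15] and Fang and Yang [5] found local smooth representations of the solution set. In [15] these hold on an open dense set of parameters.

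Our purpose is to show that a vector problem allows one to pass smoothly through the singular parameters. For monotone problems of the two types in Definitions 2.2 and 2.3, and for almost every $P$, Theorem 6.2 gives closed sets $\Sigma\subset\Gamma_0\subset\Gamma$ with

$$\dim\Gamma_0\le k-1,\qquad \dim\Sigma\le k-m.$$

Outside $\Gamma_0$ the whole solution set varies smoothly. Every solution at a parameter outside $\Gamma_0$ lies on a smooth selection defined on all of $\Gamma\setminus\Sigma$. Both bounds are attained.

Thus, with more criteria than parameters, exact solutions can be chosen smoothly on all of $\Gamma$. This holds across changes of active constraints, changes of rank and discontinuities of $\Omega_P$. Strict monotonicity, strict complementarity and second order conditions are not assumed. The local statement extends results of the kind in [15, 5] to generically perturbed nonlinear problems. The global statement is our main result.

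Section 2 collects definitions and known tools. Section 3 rewrites PVEP as a smooth equation on a singular space, and Section 4 bounds the set where this equation degenerates. Sections 5 and 6 contain the local and global results, followed by examples on their sharpness. Section 7 treats other ordering cones, multiobjective programs and scalar problems.

## 2. Preliminaries

A map on a subset of a Euclidean space is called $C^r$ if it has a $C^r$ extension to a neighborhood of that subset. Closedness of subsets of $\Gamma$ is relative to $\Gamma$. We write $\Delta$ for the unit simplex of $\mathbb R^m$.

**Definition 2.1.** PVEP is *monotone* if, for all $i$, $p$ and $x,y\in A(p)$, the function $f_i(p,x,\cdot)$ is convex on $A(p)$ and

$$f_i(p,x,x)=0,\qquad f_i(p,x,y)+f_i(p,y,x)\le0.$$

Let $\mathbb S$ be the space of symmetric block diagonal matrices with given block sizes, and let $Q\subset\mathbb S$ be the positive semidefinite cone. The letter $T$ denotes block diagonal matrices with the same block sizes, not necessarily symmetric.

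**Definition 2.2.** PVEP is *of type* (S) if the following conditions hold:

(i) $f$ is $C^\infty$ on $\Gamma\times\mathbb R^n\times\mathbb R^n$;

(ii) $A(p)=\{x:G(p,x)\in Q\}$, where $G:\Gamma\times\mathbb R^n\to\mathbb S$ is $C^\infty$ and $Q$-concave in $x$, and $A$ is locally bounded;

(iii) for $x\in A(p)$ and $Y=G(p,x)$, each element of $\mathbb S$ has the form $\partial_xG(p,x)v+TY+YT^\top$.

**Remark 1.** Condition (iii) is the usual constraint nondegeneracy [2]. For blocks of size one, it says that the gradients of the active inequalities are linearly independent.

"Definable" refers to a fixed o-minimal expansion of the real field [3]. Semialgebraic sets and maps are examples.

**Definition 2.3.** PVEP is *of type* (D) if the following conditions hold:

(i) $A(p)=K$ is a fixed definable compact convex set;

(ii) $f(p,x,y)=h(x,y)+f^0(p,x,y)$, where $h$ is continuous and definable on $K\times K$, and $f^0$ is $C^\infty$;

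(iii) the components of $h$ and $f^0$ are convex in $y\in K$ and vanish for $y=x$.

The term $f^0$ need not be definable. We put $F(p,x)=\partial_yf(p,x,x)$ for type (S), and $F(p,x)=\partial_yf^0(p,x,x)$ for type (D). **Throughout, $r=\infty$ for type (S), while for type (D) $r$ is any positive integer fixed in advance.** Exceptional sets may depend on $r$.

For $\lambda\in\Delta$ and $q\in\mathbb R^n$, let

$$S(p,\lambda,q)=\{x\in A(p):\lambda\cdot f(p,x,y)\ge q\cdot(y-x)\text{ for all }y\in A(p)\},$$

and let $M=\{(p,\lambda,q,x):x\in S(p,\lambda,q)\}$.

**Proposition 2.1.** *Let PVEP be monotone and of type* (S) *or* (D). *Then:*

(i) *$M$ is closed in $\Gamma\times\Delta\times\mathbb R^n\times\mathbb R^n$;*

(ii) *$\Omega_P(p)=\bigcup_{\lambda\in\Delta}S(p,\lambda,-P^\top\lambda)$;*

(iii) *for $a\in\mathbb R^n$ and $\kappa>0$ there is exactly one $x$ with*
$$x\in S\big(p,\lambda,-P^\top\lambda-\kappa(x-a)\big),$$
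*and it depends continuously on $(p,\lambda,a,\kappa)$.*

*Proof.* (i) Since $A$ has closed graph and $f$ is continuous, it suffices to show that $A$ is lower semicontinuous. Only type (S) needs an argument. Take $x\in A(p)$, and apply Definition 2.2(iii) to the identity matrix. We obtain $v$ such that $\partial_xG(p,x)v$ is positive definite on $\ker G(p,x)$. Then $G(p,x+tv)$ is positive definite for small $t>0$. By concavity, the points where $G(p,\cdot)$ is positive definite are dense in $A(p)$. Each of them remains feasible for nearby parameters.

(ii) If $x\in\Omega_P(p)$, the convex set $\{f(p,x,y)+P(y-x):y\in A(p)\}+\mathbb R^m_+$ misses $-\operatorname{int}\mathbb R^m_+$. Separation gives $\lambda$. The converse is immediate.

(iii) This is the scalar equilibrium problem for
$$\lambda\cdot f(p,x,y)+\big(P^\top\lambda+\kappa(x-a)\big)\cdot(y-x).$$
It is solvable by Ky Fan's inequality; see [11, Theorem 3.2]. Adding the inequalities for two solutions $x,x'$ and using monotonicity gives $\kappa|x-x'|^2\le0$. Continuity follows from uniqueness, (i) and local boundedness of $A$. ∎

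We use the following known results.

**Lemma 2.1** (Sard–Federer, [6, 3.4.3]). *Let $\psi$ be a $C^j$ map, $j\ge1$, from a $d$-dimensional $C^j$ manifold to a Euclidean space, and let $0\le\rho<d$ be an integer. The image of the set where $\operatorname{rank}d\psi\le\rho$ has dimension at most $\rho+(d-\rho)/j$.*

**Lemma 2.2** (see [6, 2.10.25]). *Let $E$ be a subset of a Euclidean space with $\dim E\le t$, and let $\pi$ be a linear map onto $\mathbb R^j$. Then $\dim(E\cap\pi^{-1}(y))\le t-j$ for almost every $y$.*

**Lemma 2.3** (Pawłucki, [13]). *Let $E_0$ be a compact definable set, $E_1\subset E_0$ a definable subset, and $j$ a positive integer. There are a finite simplicial complex $\mathcal T$ and a definable homeomorphism $|\mathcal T|\to E_0$ of class $C^j$ under which $E_1$ corresponds to a union of open simplices.*

## 3. Smooth Models for PVEP

The set $M$ is usually not a smooth manifold. We parametrize it by a set on which one can still move smoothly.

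**Definition 3.1.** A *model* of PVEP consists of a set $W\subset\mathbb R^d$, partitioned into finitely many $C^\infty$ submanifolds called strata, and $C^{r+1}$ maps

$$\lambda:W\to\Delta,\quad x:W\to\mathbb R^n,\quad q:\Gamma\times W\to\mathbb R^n,\quad g:\Gamma\times W\to\mathbb R^l\quad(l\ge0),$$

with the following properties.

(M1) The map $(p,w)\mapsto(p,\lambda(w),q(p,w),x(w))$ is a homeomorphism of $\{g=0\}$ onto $M$.

(M2) There is a $C^\infty$ map $\sigma:\mathbb R^N\times W\to W$ with $\sigma(0,w)=w$ such that the range of $\Xi(w):=\partial_t\sigma(0,w)$ is the tangent space at $w$ of the stratum containing $w$.

(M3) Let $D\subset\Gamma$ be open, and let $w:D\to W$ and $\varepsilon:D\to(0,\infty)$ be continuous. There is a $C^\infty$ map $\tilde w:D\to W$ with $|\tilde w-w|<\varepsilon$ which agrees with $w$ on any prescribed finite set.

(M4) For each stratum $V$ and each $p$, the restriction $g(p,\cdot)|_V$ is a submersion at its zeros. Moreover, for every finite $j$, the manifold
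$$\mathcal N_V=\{(p,w)\in\Gamma\times V:g(p,w)=0\}$$
is a finite union of $C^j$ submanifolds which project submersively to $\Gamma$ and on which $\lambda$ and $q$ are $C^j$.

**Remark 2.** The map $\sigma$ is a stratified analogue of the sprays of Gromov [9]. Its essential feature is that it is smooth on all of $W$, although the rank of $\Xi$ changes between strata.

Fix a $C^\infty$ function $\beta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. For $\tau>0$ put $\psi_\tau(t)=t\beta(t/\tau)$. Then $\psi_\tau\ge0$ and $|\psi_\tau(t)-\max(t,0)|\le\tau$.

**Lemma 3.1.** *Let $W_0$ be a union of closed faces of the unit simplex of $\mathbb R^d$. Let $W$ be a union of relatively open faces which is an open subset of $W_0$. Then $W$, stratified by these faces, satisfies* (M2) *and* (M3).

*Proof.* For (M2), take $\sigma(t,w)_i=e^{t_i}w_i/\sum_je^{t_j}w_j$.

For (M3), take a small smooth function $\tau:D\to(0,\infty)$. At each prescribed point, let it be smaller than all positive coordinates of $w$. Choose smooth functions $u_i$ with $|u_i-w_i|<\tau/2$ and with $u_i=w_i$ at the prescribed points. Put $a_i=\psi_\tau(u_i)$ and $\tilde w=a/\sum_i a_i$.

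Since $a_i(p)=0$ whenever $w_i(p)=0$, we have $\tilde w(p)\in W_0$. If $\tau$ is small enough, then $\tilde w$ is well defined, lies in $W$ and satisfies $|\tilde w-w|<\varepsilon$. It equals $w$ at the prescribed points. ∎

**Theorem 3.1.** *Every monotone PVEP of type* (S) *has a model.*

*Proof.* Let $\mathcal K=\{(Y,U)\in Q\times Q:YU=0\}$ and $W=\Delta\times\mathbb R^n\times\mathcal K$. For $w=(\lambda,x,Y,U)$ put

$$q=F(p,x)^\top\lambda-\partial_xG(p,x)^*U,\qquad g=G(p,x)-Y.$$

By convexity, $x\in S(p,\lambda,q)$ exactly when $x$ minimizes $y\mapsto(F(p,x)^\top\lambda-q)\cdot y$ on $A(p)$. The Slater condition was verified in Proposition 2.1. Hence the Lagrange multiplier theorem [2] shows that the map in (M1) sends $\{g=0\}$ onto $M$.

At a feasible point, nondegeneracy gives

$$U\in\mathbb S,\quad G(p,x)U=0,\quad\partial_xG(p,x)^*U=0\quad\Longrightarrow\quad U=0.\tag{1}$$

So the multiplier is unique. Along a convergent sequence in $M$ the multipliers are bounded, since otherwise a limit of normalized multipliers would contradict (1). By uniqueness they converge to the multiplier of the limit. This proves (M1).

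Invertible block diagonal matrices $\gamma$ act on $\mathcal K$ by
$$(Y,U)\mapsto(\gamma Y\gamma^\top,\gamma^{-\top}U\gamma^{-1}).$$
The matrices $Y$ and $U$ can be diagonalized simultaneously, with disjoint supports. Hence the orbits are determined by the ranks of the blocks of $Y$ and $U$. They are finite in number and locally closed, so they are submanifolds.

The strata of $W$ are the products of an open face of $\Delta$, the space $\mathbb R^n$ and an orbit. Define $\sigma$ by Lemma 3.1 on $\Delta$, by translations on $\mathbb R^n$, and by $\gamma=e^T$ on $\mathcal K$. This gives (M2).

Along a stratum, the derivative of $g$ takes the values $\partial_xG\,v-TY-YT^\top$. It is therefore onto where $g=0$. All maps are $C^\infty$, so (M4) follows.

It remains to check (M3) for the factor $\mathcal K$. Given a continuous map $p\mapsto(Y,U)$, note that $Y$ and $U$ are the positive and negative parts of $Y-U$. Approximate $Y-U$ by a smooth map $Z:D\to\mathbb S$, with equality at the prescribed points, and take

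$$\tilde Y=\psi_{\tau}(Z),\qquad\tilde U=\psi_{\tau}(-Z).$$

A $C^\infty$ real function induces a $C^\infty$ function of symmetric matrices, so this pair is smooth when $\tau=\tau(p)$ is. It lies in $\mathcal K$, because $\psi_\tau(t)\psi_\tau(-t)=0$. It is as close to $(Y,U)$ as we wish. It equals $(Y,U)$ at a prescribed point if $\tau$ is smaller there than the absolute values of the nonzero eigenvalues of $Z$. ∎

**Theorem 3.2.** *Every monotone PVEP of type* (D) *has a model.*

*Proof.* Consider the closed definable set

$$E=\{(\lambda,x,\xi)\in\Delta\times K\times\mathbb R^n:\lambda\cdot h(x,y)\ge\xi\cdot(y-x)\text{ for all }y\in K\},$$

which does not depend on $p$. We claim that

$$x\in S(p,\lambda,q)\iff(\lambda,x,q-F(p,x)^\top\lambda)\in E.\tag{2}$$

The right side implies the left by convexity of $\lambda\cdot f^0(p,x,\cdot)$. Conversely, test the left side at $x+t(y-x)$, where $0<t\le1$. Convexity of $\lambda\cdot h(x,\cdot)$ gives
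$$t\,\lambda\cdot h(x,y)+t\,\lambda\cdot F(p,x)(y-x)+o(t)\ge t\,q\cdot(y-x).$$
Dividing by $t$ and letting $t\to0$ proves (2).

Let $E_1$ be the image of $E$ under the substitution $\xi\mapsto\xi/\sqrt{1+|\xi|^2}$, and let $E_0$ be its closure. Then $E_0$ is compact and $E_1$ is open in $E_0$. Apply Lemma 2.3 with $j=r+1$, and realize the complex by barycentric coordinates. We obtain a set $W$ as in Lemma 3.1 and a definable $C^{r+1}$ homeomorphism $w\mapsto(\lambda(w),x(w),\xi(w))$ of $W$ onto $E$. Put $l=0$ and

$$q(p,w)=\xi(w)+F(p,x(w))^\top\lambda(w).$$

Then (2) gives (M1), and Lemma 3.1 gives (M2) and (M3). By $C^j$ cell decomposition [3, Chapter 7], each stratum is a finite union of $C^j$ cells on which $(\lambda,x,\xi)$ is $C^j$. The products of these cells with $\Gamma$ give (M4). ∎

## 4. Critical Weights of PVEP

In Sections 4–6 we fix a model. For a matrix $P$, put

$$H(p,w)=\big(q(p,w)+P^\top\lambda(w),\,g(p,w)\big)\in\mathbb R^{n+l},\qquad L(p,w)=\partial_wH(p,w)\,\Xi(w).$$

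By (M1) and Proposition 2.1,

$$\Omega_P(p)=\{x(w):w\in W,\ H(p,w)=0\},\tag{3}$$

and for every compact $\Gamma'\subset\Gamma$,

$$\{(p,w)\in\Gamma'\times W:g=0,\ |H|\le1\}\ \text{ is compact.}\tag{4}$$

The set of *critical weights* is

$$B_P=\{(p,\lambda(w)):H(p,w)=0\text{ and }L(p,w)\text{ is not onto}\}.$$

Since $L$ is continuous, (4) shows that $B_P$ is closed in $\Gamma\times\Delta$. Hence its projection $\Gamma_0$ to $\Gamma$ is closed.

To bound $B_P$ we need a Sard theorem which counts critical values together with their covectors. The isotropy computation in its proof is the classical one for generating families.

**Lemma 4.1.** *Let $O\subset\mathbb R^k\times\mathbb R^d$ be open, and let $y:O\to\mathbb R^s$ be $C^j$ with $j\ge2$. Then the set*
$$\{(p,y(p,v),\eta):(p,v)\in O,\ |\eta|=1,\ \partial_vy(p,v)^\top\eta=0\}$$
*has dimension at most $k+s-1+d/(j-1)$.*

*Proof.* On the product of $O$ with the unit sphere of $\mathbb R^s$, define
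$$\Phi(p,v,\eta)=\partial_vy(p,v)^\top\eta,\qquad\psi(p,v,\eta)=(p,y(p,v),\eta).$$
We first show that at a zero of $\Phi$,

$$\operatorname{rank}\big(d\psi|_{\ker d\Phi}\big)\le k+s-1.\tag{5}$$

Take two vectors $(0,\dot v_i,\dot\eta_i)\in\ker d\Phi$, $i=1,2$, and put $\dot y_i=\partial_vy\,\dot v_i$. Both $\dot y_i$ and $\dot\eta_i$ lie in $\eta^\perp$, and

$$\dot\eta_1\cdot\dot y_2=-\eta\cdot\partial_v^2y(\dot v_1,\dot v_2)=\dot\eta_2\cdot\dot y_1.$$

So the pairs $(\dot y,\dot\eta)$ form an isotropic subspace of the symplectic space $\eta^\perp\times\eta^\perp$. Its dimension is at most $s-1$. The condition $\dot p=0$ has codimension at most $k$, and (5) follows.

Let $Z_i$ be the set of zeros of $\Phi$ at which $d\Phi$ has rank $i$. Near a point of $Z_i$, choose $i$ components of $\Phi$ with independent differentials. Their common zero set is a $C^{j-1}$ manifold of dimension at most $k+d+s-1$. Locally it contains $Z_i$, and its tangent space at points of $Z_i$ is $\ker d\Phi$.

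If this manifold has dimension at most $k+s-1$, so does its image under $\psi$. Otherwise (5) and Lemma 2.1 give the required bound for the image of its intersection with $Z_i$. Countably many such manifolds cover each $Z_i$. ∎

For $\mu\in\Delta$, let $\Sigma_{P,\mu}=\{p:(p,\mu)\in B_P\}$. This is a closed subset of $\Gamma_0$.

**Theorem 4.1.** *Let PVEP be monotone and of type* (S) *or* (D). *Then $\dim B_P\le k-1$ for almost every $P$, and $\dim\Sigma_{P,\mu}\le k-m$ for almost every $(P,\mu)\in\mathbb R^{m\times n}\times\Delta$.*

*Proof.* Put $s=n+m-1$, and identify $\lambda\in\Delta$ with $(\lambda_1,\dots,\lambda_{m-1})$. Call a tangent vector of $\mathcal N_V$ *vertical* if its $p$-component is zero. Let $\mathcal C$ consist of all points
$$(p,\lambda(w),q(p,w),\nu,e)$$
such that $(p,w)\in\mathcal N_V$ for some $V$, the vector $(\nu,e)\in\mathbb R^{m-1}\times\mathbb R^n$ has length one, and $\nu\cdot d\lambda+e\cdot dq$ vanishes on the vertical vectors at $(p,w)$. This set does not depend on $P$.

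Fix $j\ge2$ and decompose each $\mathcal N_V$ as in (M4). The form above vanishes also on the vertical vectors of the piece containing $(p,w)$. Each piece has local coordinates $(p,v)$ with at most $\dim V$ coordinates $v$. Apply Lemma 4.1 to $y=(\lambda,q)$ and let $j\to\infty$. We get

$$\dim\mathcal C\le k+s-1.\tag{6}$$

Now suppose that $H(p,w)=0$ and $L(p,w)$ is not onto. By (M2) and the first part of (M4), the differential of $q+P^\top\lambda$ is not onto on the vertical vectors. Choose $e\ne0$ orthogonal to its range. After scaling $e$, we have $(p,\lambda,q,\nu,e)\in\mathcal C$, where

$$P^\top\lambda=-q,\qquad(P_i-P_m)\cdot e=\nu_i\quad(i<m).\tag{7}$$

The vectors $P_i-P_m$ and $P^\top\lambda$ can be prescribed independently. Hence, for $e\neq0$, (7) is a system of $s$ independent linear equations in $P$. Its solutions form an affine space of dimension $mn-s$, which depends smoothly on $(\lambda,q,\nu,e)$.

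Therefore $\mathcal B=\{(P,p,\lambda):(p,\lambda)\in B_P\}$ is covered by countably many smooth images of subsets of $\mathcal C\times\mathbb R^{mn-s}$. By (6),
$$\dim\mathcal B\le mn+k-1.$$
Apply Lemma 2.2 to the projection onto $P\in\mathbb R^{mn}$ and to the projection onto $(P,\lambda)\in\mathbb R^{mn+m-1}$. ∎

## 5. Local Differentiability of $\Omega_P$

Outside $\Gamma_0$, the argument of Ehresmann's fibration theorem applies to the model.

**Theorem 5.1.** *Let PVEP be monotone and of type* (S) *or* (D), *and let $p_0\in\Gamma\setminus\Gamma_0$. There are a ball $O$ about $p_0$, a compact set $Z\subset\mathbb R^d$ and a $C^r$ map $\Psi:O\times Z\to\mathbb R^n$ such that*
$$\Omega_P(p)=\Psi(p,Z)\quad\text{for all }p\in O.$$

*Proof.* Take a closed ball $O\subset\Gamma\setminus\Gamma_0$ about $p_0$. The set $\mathcal G=\{(p,w)\in O\times W:H=0\}$ is compact by (4). Extend $H$ and $\Xi$ to a neighborhood of $\mathcal G$ on which $L=\partial_wH\,\Xi$ is onto. There $L^+=L^\top(LL^\top)^{-1}$ is $C^r$.

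For $p_0+u\in O$, consider the equation

$$\dot w(t)=-(\Xi L^+\partial_pH)(p_0+tu,w(t))\,u,\qquad0\le t\le1.$$

The function $H(p_0+tu,w(t))$ is constant along its solutions. By (M2), the right side is tangent to every stratum. So a solution through a point of $\mathcal G$ stays in $\mathcal G$ for nearby times in $[0,1]$. Since $\mathcal G$ is compact, the solution exists and stays in $\mathcal G$ on all of $[0,1]$.

The time-one map is $C^r$ in $(u,w(0))$. Reversing time shows that it maps the fiber $Z$ of $\mathcal G$ over $p_0$ onto the fiber over $p_0+u$. Compose it with $x(\cdot)$ and use (3). ∎

**Remark 3.** In particular, $\Omega_P$ is Lipschitz near $p_0$ in the Hausdorff metric. Moreover, the Hausdorff distance between $\Omega_P(p_0+u)$ and $\{\Psi(p_0,z)+\partial_p\Psi(p_0,z)u:z\in Z\}$ is $o(|u|)$.

## 6. Smooth Selections of $\Omega_P$

We now cross $\Gamma_0$. We start from a regularized solution, smooth it inside $W$, and use $\sigma$ to make it exact.

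**Theorem 6.1.** *Let PVEP be monotone and of type* (S) *or* (D). *Let $D\subset\Gamma$ be open and $\varepsilon:D\to(0,\infty)$ continuous. Assume that:*

(i) *$\bar\lambda:D\to\Delta$ is continuous and its graph does not meet $B_P$;*

(ii) *$p_1,\dots,p_J\in D$ are distinct ($J\ge0$), and $x_j\in S(p_j,\bar\lambda(p_j),-P^\top\bar\lambda(p_j))$.*

*Then there are $C^r$ maps $\lambda^*:D\to\Delta$ and $x^*:D\to\mathbb R^n$ such that*
$$x^*(p)\in S(p,\lambda^*(p),-P^\top\lambda^*(p)),\qquad|\lambda^*(p)-\bar\lambda(p)|<\varepsilon(p),\qquad x^*(p_j)=x_j.$$

*Proof.* We first fix tolerances that do not depend on the regularization. For a continuous function $\delta:D\to(0,1]$, let

$$\mathcal R=\{(p,w)\in D\times W:\lambda(w)=\bar\lambda(p),\ g(p,w)=0,\ |H(p,w)|\le\delta(p)\}.$$

By (4), the part of $\mathcal R$ over any compact subset of $D$ is compact. For $\delta=1$, the points of this part where $L$ is not onto form a compact set, on which $H\ne0$ by (i). Using a partition of unity, we can therefore fix $\delta$ so that $L$ is onto throughout $\mathcal R$. Then $L^+=L^\top(LL^\top)^{-1}$ is continuous on $\mathcal R$.

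For $w'\in W$, an $N\times(n+l)$ matrix $R$ and $z\in\mathbb R^{n+l}$, put
$$\Theta(p,w',R,z)=H(p,\sigma(Rz,w')).$$
The derivative $\partial_z\Theta$ is continuous. It equals the identity at $(p,w,L^+(p,w),0)$ whenever $(p,w)\in\mathcal R$. By compactness and another partition of unity, there is a continuous $b:D\to(0,\infty)$ such that

$$\|\partial_z\Theta(p,w',R,z)-I\|\le\tfrac12,\qquad|\lambda(\sigma(Rz,w'))-\bar\lambda(p)|<\varepsilon(p)\tag{8}$$

whenever $(p,w)\in\mathcal R$, $w'\in W$, and each of $|w'-w|$, $\|R-L^+(p,w)\|$ and $|z|$ is at most $b(p)$.

Next we regularize. Choose a continuous $a:D\to\mathbb R^n$ with $a(p_j)=x_j$, and a continuous $\kappa:D\to(0,\infty)$. Let $x_\kappa(p)$ be the point given by Proposition 2.1(iii) for $(p,\bar\lambda(p),a(p),\kappa(p))$. It is continuous in $p$, and uniqueness gives $x_\kappa(p_j)=x_j$. By (M1) there is a continuous $w:D\to W$ with

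$$\lambda(w(p))=\bar\lambda(p),\quad x(w(p))=x_\kappa(p),\quad H(p,w(p))=\big(-\kappa(p)(x_\kappa(p)-a(p)),\,0\big).$$

Since $A$ is locally bounded, we may choose $\kappa$ so that
$$|H(p,w(p))|<\min\{\delta(p),b(p)/2\}.$$
Thus $(p,w(p))\in\mathcal R$ for all $p\in D$, and $H(p_j,w(p_j))=0$.

By (M3), there is a $C^\infty$ map $\tilde w:D\to W$ with

$$|\tilde w(p)-w(p)|<b(p),\qquad|H(p,\tilde w(p))|<b(p)/2,\qquad\tilde w(p_j)=w(p_j).\tag{9}$$

Choose also a $C^\infty$ matrix function $R$ with $\|R(p)-L^+(p,w(p))\|<b(p)$.

Finally we remove the error. By (8) and (9), the map
$$z\mapsto z-\Theta(p,\tilde w(p),R(p),z)$$
is a contraction of the closed ball $|z|\le b(p)$ into its interior. Let $z(p)$ be its unique fixed point. Near any $p$, the implicit function theorem gives a $C^r$ solution of $\Theta=0$ through $z(p)$. By uniqueness this solution coincides with $z(\cdot)$, so $z(\cdot)$ is $C^r$. Also $z(p_j)=0$.

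The map $w^*(p)=\sigma(R(p)z(p),\tilde w(p))$ is $C^r$, takes values in $W$, and satisfies $H(p,w^*(p))=0$. Put $\lambda^*=\lambda(w^*)$ and $x^*=x(w^*)$. The assertions follow from (M1), (8) and $w^*(p_j)=w(p_j)$. ∎

Theorems 4.1, 5.1 and 6.1 together give the main result.

**Theorem 6.2.** *Let $\Gamma\subset\mathbb R^k$ be open, and let PVEP be monotone with $m$ criteria. Assume one of the following:*

(a) *PVEP is of type* (S) *and $r=\infty$;*

(b) *PVEP is of type* (D) *and $r$ is a positive integer.*

*Then, for Lebesgue almost every $P$, there are closed sets $\Sigma\subset\Gamma_0\subset\Gamma$ with the following properties:*

(i) *$\dim\Gamma_0\le k-1$ and $\dim\Sigma\le k-m$; in particular, $\Sigma=\emptyset$ if $k<m$;*

(ii) *near each point of $\Gamma\setminus\Gamma_0$ we have $\Omega_P(p)=\Psi(p,Z)$, with $Z$ compact and $\Psi$ of class $C^r$;*

(iii) *for any distinct $p_1,\dots,p_J\in\Gamma\setminus\Gamma_0$ and any $x_j\in\Omega_P(p_j)$, there is a $C^r$ selection $x^*$ of $\Omega_P$ on $\Gamma\setminus\Sigma$ with $x^*(p_j)=x_j$ for all $j$.*

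*Proof.* By Theorem 4.1 and Fubini's theorem, for almost every $P$ we have $\dim B_P\le k-1$, and $\dim\Sigma_{P,\mu}\le k-m$ for almost every $\mu$. Fix such a $\mu$ and put $\Sigma=\Sigma_{P,\mu}$. Then (i) holds, and (ii) is Theorem 5.1.

For (iii), Proposition 2.1(ii) provides a weight $\lambda^j\in\Delta$ for each $x_j$. Take disjoint closed balls about the points $p_j$, contained in $\Gamma\setminus\Gamma_0$. Choose a continuous $\bar\lambda:\Gamma\to\Delta$ which equals $\lambda^j$ at $p_j$ and equals $\mu$ outside these balls. Its graph over $D=\Gamma\setminus\Sigma$ misses $B_P$, so Theorem 6.1 applies. ∎

The first two examples show that the bounds in (i) are attained, for every $P$. They are of both types (S) and (D).

**Example 1.** Let $k\ge m$, $\Gamma=\mathbb R^k$, $A(p)=[0,1]$ and $f_i=p_i(y-x)$. Put $c=(p_i+P_i)_{i\le m}$. Then

$$\Omega_P(p)=\begin{cases}\{0\}&c\in\operatorname{int}\mathbb R^m_+,\\ \{1\}&c\in-\operatorname{int}\mathbb R^m_+,\\ [0,1]&\text{otherwise.}\end{cases}$$

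Every selection is discontinuous at each point of the affine space $\{c=0\}$, which has dimension $k-m$. The mapping $\Omega_P$ itself is discontinuous on a set of dimension $k-1$. For arbitrary $k$ and $m$, the latter also happens when $f_i=p_1(y-x)$ for all $i$. The case $k=m=1$ is essentially [11, Example 3].

**Example 2.** In Example 1, replace $f_i$ by the strongly monotone function $(x+p_i)(y-x)$. Now $\Omega_P(p)$ is the projection of the interval $[-\max_i c_i,-\min_i c_i]$ onto $[0,1]$, so $\Omega_P$ is Lipschitz. On the line $c=-t(1,\dots,1)$, the only solution for small $|t|$ is $\max(t,0)$. Hence no selection is differentiable at any point of $\{c=0\}$. The bound $k-m$ is thus sharp even when $\Omega_P$ is continuous.

In the remaining examples $k=1$ and $m$ is arbitrary.

**Example 3.** Monotonicity cannot be dropped. Let $\Gamma=\mathbb R$, $A(p)=[-1,1]$, $f_i=(p-x)(y-x)$ and $|P_i|<1/4$. The only solution is $1$ at $p=-2$, and it is $-1$ at $p=2$. A continuous selection would take the value $1/2$ at some $p'$ and the value $-1/2$ at some $p''>p'$. But interior solutions satisfy $|x-p|<1/4$, so $p''<0<p'$.

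**Example 4.** Nondegeneracy cannot be replaced by the Slater condition. Let $\Gamma=(-1,1)$, $A(p)=\{x:x\ge p,\ x\ge-p,\ x\le2\}$, $f_i=y-x$ and $|P_i|<1$. Then $\Omega_P(p)=\{|p|\}$.

**Example 5.** Lipschitz data do not suffice. Let $\theta$ be a nondecreasing Lipschitz function with $\theta(\pm1)=\pm1$ which is locally constant on a dense open set. Such a function is obtained by integrating the indicator of a Cantor set of positive measure and rescaling. Let $n=m$, $\Gamma=(-1/2,1/2)$, $A(p)=[-1,1]^n$ and

$$f_i(p,x,y)=\sum_{j=1}^n(\theta(x_j)-p)(y_j-x_j).$$

Suppose that all entries of $P$ have absolute value less than $1/2$. Then every solution is interior, so for some $\lambda\in\Delta$ it satisfies $\theta(x_j)=p-(P^\top\lambda)_j$ for all $j$.

Let $x(p)$ be a continuous selection on an interval. Each $x_j$ is either constant or takes a value near which $\theta$ is constant. After shrinking the interval $n$ times, all the functions $\theta(x_j(p))$ are constant. Comparing two parameters shows that $(1,\dots,1)\in\mathbb R^m$ lies in the span of the $m-1$ vectors $P_i-P_m$. This fails for almost every $P$. So, for almost every small $P$, there is no continuous selection on any interval.

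## 7. Applications

We first pass to a general ordering cone $C$, with dual cone $C^*$.

**Theorem 7.1.** *Let $C\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior, and replace $\mathbb R^m_+$ by $C$ in PVEP. Assume that:*

(i) *the problem is monotone and of type* (S) *or* (D), *with convexity and inequalities of the criteria understood in the order of $C$;*

(ii) *$k<m$.*

*Then, for almost every $P$, the following holds for all $p_0$ outside a set of dimension at most $k-1$. Every solution at $p_0$ of a scalarized problem with weight in $\operatorname{int}C^*$ lies on a $C^r$ selection of solutions defined on all of $\Gamma$. If $C$ is polyhedral, this holds for every solution at $p_0$.*

*Proof.* Let $\Lambda$ be an invertible matrix whose rows lie in $C^*$. Theorem 6.2 applies to $\Lambda f$ with perturbation $\Lambda P$, and the map $P\mapsto\Lambda P$ preserves null sets. The solutions of this problem are the scalarized solutions with nonzero weights in the cone generated by the rows of $\Lambda$. All of them solve the problem ordered by $C$.

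Countably many such cones cover $\operatorname{int}C^*$, and we take the union of their exceptional sets. If $C$ is polyhedral, finitely many cover $C^*$, and every solution has a nonzero weight in $C^*$ by separation. ∎

**Theorem 7.2.** *Let $\varphi:\Gamma\times\mathbb R^n\to\mathbb R^m$ be $C^\infty$, with components convex in $x$. Assume that:*

(i) *$A$ satisfies conditions* (ii) *and* (iii) *of Definition 2.2;*

(ii) *$k<m$.*

*Then, for almost every $P$, there is a $C^\infty$ map $x^*$ on $\Gamma$ such that each $x^*(p)$ minimizes over $A(p)$ a strictly positive combination of the components of $\varphi(p,x)+Px$. In particular, $x^*(p)$ is Pareto optimal.*

*Proof.* Take $f=\varphi(p,y)-\varphi(p,x)$. By Theorem 4.1, for almost every $P$ there is a strictly positive $\mu\in\Delta$ with $\Sigma_{P,\mu}=\emptyset$. Apply Theorem 6.1 with $D=\Gamma$, $\bar\lambda=\mu$ and $\varepsilon=\min_i\mu_i$. ∎

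The last result concerns scalar problems. Their jumps and kinks can be removed by an arbitrarily small correction in $k$ fixed directions, however large $n$ is.

**Theorem 7.3.** *Let a scalar problem ($m=1$) be monotone and of type* (S) *or* (D). *For almost every $(v_0,\dots,v_k)\in(\mathbb R^n)^{k+1}$ and every $\varepsilon>0$, there are $C^r$ maps $t:\Gamma\to\mathbb R^k$ and $x^*:\Gamma\to\mathbb R^n$ such that, for all $p\in\Gamma$, we have $|t(p)|<\varepsilon$, $x^*(p)\in A(p)$ and*

$$f(p,x^*(p),y)+\Big(v_0+\sum_{i=1}^kt_i(p)v_i\Big)\cdot(y-x^*(p))\ge0\quad\text{for all }y\in A(p).$$

*Proof.* Consider the vector problem with $k+1$ criteria, all equal to $f$. By Theorem 4.1 and Fubini's theorem, there is a $\mu\in\Delta$ such that $\Sigma_{P,\mu}=\emptyset$ for almost every $P$. The formulas $v_0=P^\top\mu$ and $v_i=P_i-P_{k+1}$ define an invertible linear change of variables, and
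$$P^\top\lambda=v_0+\sum_{i=1}^k(\lambda_i-\mu_i)v_i\quad\text{for }\lambda\in\Delta.$$
Apply Theorem 6.1 with $D=\Gamma$ and $\bar\lambda=\mu$, and put $t_i=\lambda_i^*-\mu_i$. ∎

## References

1. A. Bemporad and T. Tatarenko, Learning approximate solutions to multiparametric generalized Nash equilibrium problems, arXiv:2605.28757, 2026.

2. J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

3. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

4. D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.*, **26** (2016), 513–534.

5. Y. P. Fang and X. Q. Yang, Smooth representations of optimal solution sets of piecewise linear parametric multiobjective programs, in: *Variational Analysis and Generalized Differentiation in Optimization and Control*, Springer, New York, 2010.

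6. H. Federer, *Geometric Measure Theory*, Springer, New York, 1969.

7. A. V. Fiacco, Sensitivity analysis for nonlinear programming using penalty methods, *Math. Programming*, **10** (1976), 287–311.

8. X. H. Gong, Continuity of the solution set to parametric weak vector equilibrium problems, *J. Optim. Theory Appl.*, **139** (2008), 35–46.

9. M. Gromov, Oka's principle for holomorphic sections of elliptic bundles, *J. Amer. Math. Soc.*, **2** (1989), 851–897.

10. H. Th. Jongen, P. Jonker and F. Twilt, Critical sets in parametric optimization, *Math. Programming*, **34** (1986), 333–353.

11. K. Kimura and J. C. Yao, Sensitivity analysis of vector equilibrium problems, *Taiwanese J. Math.*, **12** (2008), 649–669.

12. Y. C. Liou, X. Q. Yang and J. C. Yao, Mathematical programs with vector optimization constraints, *J. Optim. Theory Appl.*, **126** (2005), 345–355.

13. W. Pawłucki, Strict $\mathcal C^p$-triangulations – a new approach to desingularization, *J. Eur. Math. Soc.*, **26** (2024), 3863–3909.

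14. J. E. Spingarn and R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Math. Oper. Res.*, **4** (1979), 425–430.

15. L. V. Thuan and D. T. Luc, On sensitivity in linear multiobjective programming, *J. Optim. Theory Appl.*, **107** (2000), 615–626.
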